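# Worst-Case Unreliability of Every Activation-Based Similarity Measure for ReLU Networks under a Probe Budget

Claude

*Autonomous unpublished manuscript*

## Abstract

Neural networks are commonly compared through their hidden activations on a set of inputs. Centered Kernel Alignment (CKA) is known to be open to manipulations that leave a model's behaviour intact, and the usual remedy is to use other measures or several at once. We show that no choice of measures is safe in the worst case. Given a ReLU network with finite-precision weights and a budget of $n$ inputs, we construct a random ReLU network whose size is polynomial in $n$ and in the original size. With overwhelming probability it computes exactly the same function on all real inputs. Yet its activations in all hidden layers, on any $n$ adaptively chosen inputs, are exponentially close in distribution to activations that depend on neither the original network nor its function. No computational assumption is needed, and some growth with $n$ is necessary. If indistinguishability obfuscation exists, a second construction hides the implementation of a function from efficient methods that also read the weights. Both results rest on a theorem that turns a Boolean circuit for a continuous piecewise linear function with finite-precision coefficients into an exact ReLU network of polynomial size. The copies are engineered and much larger than the originals, and we make no claim about ordinarily trained networks.

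## 1 Introduction

Much of what is believed about the inner workings of artificial neural networks (ANNs) comes from comparing their internal representations. One records the hidden activations of two models on common inputs and summarizes their agreement with a score such as CKA (Kornblith et al., 2019). The practice assumes that activations say something about what a network computes or how it computes it.

Davari et al. (2022) challenged this assumption for CKA. They proved that translating a subset of the representations can collapse the score while classification margins are preserved. They also trained networks to display prescribed CKA maps at little cost in accuracy. They warned in particular about models of unknown provenance, and advised combining several measures. This leaves a basic question open. Is manipulability a defect of particular formulas, or can a network keep its function while defeating every measure at once?

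We prove that it can, provided that the number of inputs examined is bounded in advance. Our contributions are as follows.

In Sec. 3, Thm. 1 gives every finite-precision ReLU network an exact copy whose hidden activations on $n$ inputs are almost independent of the network being copied. The size of the copy is polynomial in $n$ and in the original size. Cor. 2 draws the consequence for arbitrary similarity measures, and Prop. 3 shows that the width must grow with $n$. Under a cryptographic assumption, Thm. 4 treats efficient observers who see the weights. In Sec. 4 we present the main tool, Thm. 5, which converts digital computation into exact computation on real inputs. As a by-product, Cor. 6 gives exact polynomial-size ReLU networks for maximum-weight matching.

## 2 Background on Similarity Measures and Related Work

**Comparing representations.** A *network* $N$ is a fully connected feedforward network with activation $\sigma(t)=\max(t,0)$ and an affine output layer, evaluated in exact arithmetic. It computes a function $f_N:\mathbb R^d\to\mathbb R^{d'}$. It has *size at most $m$* if it has at most $m$ neurons, inputs and outputs included, and its weights and biases lie in $2^{-m}\mathbb Z\cap[-2^m,2^m]$. Every network with floating-point weights has finite size.

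An *observer with budget $n$* submits inputs $x_1,\dots,x_n\in\mathbb R^d$, called *probes*. After each probe it receives the activation of every hidden neuron. It may be randomized, choose each probe using earlier answers, and use unlimited computation and side information. Its *record* is the sequence of probes and answers.

**Quantifying similarity.** For centered activation matrices $X,Y$ with one row per probe,
$$\mathrm{CKA}(X,Y)=\frac{\|X^\top Y\|_F^2}{\|X^\top X\|_F\,\|Y^\top Y\|_F}.$$
Alternatives include kernel CKA, canonical correlations (Raghu et al., 2017), shape metrics (Williams et al., 2021), and ordinal measures that resist outliers (Soares et al., 2026). Each is a function of the records of the two networks. So are probing accuracies, visualizations of activations and entire CKA maps.

**Recent manipulation results.** Braun et al. (2025) separate function from representation analytically in deep linear networks. Theiss et al. (2026) show that parameter symmetries leave representational geometry largely free in overparameterized nonlinear networks, and give conditions under which norm minimization removes this freedom. Yamins and Nayebi (2026) prove alignment results for minimal solutions, and show that duplicating neurons can drive CKA to zero. Rescaling, duplicating or adding neurons leaves the original features in place, where another measure may find them. Our construction makes the whole record uninformative.

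**Hiding a computation.** Obfuscation was formalized by Barak et al. (2001). Kalavasis et al. (2024) obfuscate ANNs by passing through Boolean circuits, which describe the function on inputs of bounded precision. Gerault et al. (2025) show that non-Boolean inputs break naive implementations of cryptography in ReLU networks, and they add sanitizing layers as a defence. We need both exactness and secrecy on all real inputs. Our masking adapts the multiplication trick of Beaver (1991) and uses the codes of Kautz and Singleton (1964).

**Exact computation with ReLU networks.** Hertrich and Sering (2023) construct polynomial-size networks for maximum flow and ask about other tractable problems, such as weighted matching. Hertrich and Loho (2024) prove exponential lower bounds for matching when the network is monotone or input-convex. Transfers between Boolean and real computation are known for machines that branch on comparisons (Fournier and Koiran, 2000), but a ReLU network is continuous and cannot branch.

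We build on the rounding recursion of Frank and Tardos (1987). We also use bit extraction (Bartlett et al., 1998), medians of shifted copies (Lu et al., 2021), and probabilistic amplification (Adleman, 1978; Valiant, 1984). The new step is to run the recursion continuously and without division, storing the bits of each stage at the scale of that stage's residual.

## 3 Sensitivity of Similarity Measures to Exact Copying

We first state the main result. All proofs are in the appendix.

**Theorem 1.** *There is a randomized algorithm that takes integers $m,n$ and a network $N$ of size at most $m$, runs in time polynomial in $m$ and $n$, and returns a network $\widetilde N$ of polynomial size. The architecture of $\widetilde N$ depends only on $d,d',m,n$, and the following hold.*

1. *With probability at least $1-2^{-m}$, we have $f_{\widetilde N}(x)=f_N(x)$ for all $x\in\mathbb R^d$.*
2. *Let $N_0,N_1$ be any networks of size at most $m$ with the same input and output dimensions. For every observer with budget $n$, the records of $\widetilde N_0$ and $\widetilde N_1$ have total variation distance at most $2^{-m}$.*

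The networks $N_0$ and $N_1$ need not compute the same function. The statement covers all hidden layers jointly, including the last one. The observer may know both networks, and may place probes arbitrarily close to each other or to the boundaries of linear regions. It does not see the weights of the copy.

Hiding a choice between two fixed networks is easy: run them side by side and let the output layer select one. That approach displays the features of both, and its cost grows with the number of candidates. In Thm. 1 a single distribution of activations serves all of the exponentially many networks of size $m$, at polynomial cost.

**Sensitivity of arbitrary measures.** Let $O$ be a network with zero weights and biases, and with the same input and output dimensions as $N$.

**Corollary 2.** *Let $N$ have size at most $m$. Let $\mathrm{sim}$ be any function of the hidden activations of two networks on $n$ common probes. Then $\mathrm{sim}(N,\widetilde N)$ and $\mathrm{sim}(N,\widetilde O)$ have total variation distance at most $2^{-m}$. Any test that uses these activations to tell $\widetilde N$ from $\widetilde O$ has error probabilities summing to at least $1-2^{-m}$.*

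The function $\mathrm{sim}$ may return a whole collection of similarity maps. By every such criterion, a network resembles its exact copy no more than it resembles a network computing zero.

**The role of the budget.** Kornblith et al. (2019) observed that measures invariant to invertible linear maps become trivial once the width reaches the number of probes. A width of this order is also necessary for Thm. 1.

**Proposition 3.** *Let $d'=1$, $m\ge d+2$ and $n<2^{m-1}$. If a procedure with a fixed output architecture has properties 1 and 2 of Thm. 1, then its last hidden layer has at least $n-1$ neurons.*

**Extension to observers who see the weights.** Such an observer can evaluate the function, so only the implementation can be hidden.

An *indistinguishability obfuscator* is a randomized polynomial-time map from a Boolean circuit and a security parameter to an equivalent circuit. Its outputs on two equivalent circuits of equal size must be computationally indistinguishable, meaning that every polynomial-size test has negligible advantage. Jain et al. (2021) construct one from subexponential forms of four well-studied hardness assumptions.

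**Theorem 4.** *Assume that an indistinguishability obfuscator exists. Then there is a randomized polynomial-time map $N\mapsto\widehat N$ on networks of size at most $m$ with two properties. With probability at least $1-2^{-m}$, we have $f_{\widehat N}=f_N$ on $\mathbb R^d$. Whenever $f_{N_0}=f_{N_1}$, the complete descriptions of $\widehat N_0$ and $\widehat N_1$ are computationally indistinguishable as $m\to\infty$.*

No probe budget is fixed here. The result covers every efficient method based on weights, gradients or interventions.

## 4 Construction and Further Results

### 4.1 From Boolean circuits to exact networks

A function $f:\mathbb R^d\to\mathbb R$ has *precision $b$* if it is continuous and, at each point, agrees with some affine function whose coefficients lie in $2^{-b}\mathbb Z\cap[-2^b,2^b]$. Multiplying out the layers shows that each output of a network of size at most $m$ has precision $2m^2$.

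**Theorem 5.** *There is a polynomial $P$ with the following property. Let $f:\mathbb R^d\to\mathbb R$ have precision $b$. Suppose that a Boolean circuit of size $S$ returns the exact value of $f$ at every rational point of bit length at most $P(d,b)$. Then a network of size $\mathrm{poly}(d,b,S)$ computes $f$ exactly on $\mathbb R^d$. For every $\lambda\ge1$, a randomized algorithm running in time $\mathrm{poly}(d,b,S,\lambda)$ finds an exact network with probability at least $1-2^{-\lambda}$.*

Rounding the input only gives an approximation, because a real input can be arbitrarily close to a boundary between linear pieces. Our network finds a short rational approximation of the input, subtracts it, and repeats on the residual. After $d+1$ stages the residual is zero.

A residual may be too small to amplify into ordinary bits. We therefore represent the bits of a stage by the values $0$ and $a$, where $a$ is the size of its residual. This suffices because the stage only has to contribute a correction proportional to $a$.

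**Corollary 6.** *The maximum weight of a matching in a given graph, as a function of its real edge weights, is computed exactly by a network of size polynomial in the number of vertices.*

To our knowledge this was open.

### 4.2 Hiding the activations

Thm. 5 confines all dependence on $N$ to a Boolean computation. We evaluate that computation on masked values. The masks occur only in weights, and no neuron holds a mask by itself.

The unmasked results would still reveal $f_N$. We therefore apply the construction to $f_N+\rho$, where $\rho$ is a random linear combination of features that do not depend on $N$. These features can interpolate every function of the relevant precision on any set of boundedly many points, so $\rho$ acts as a one-time pad. The output layer subtracts $\rho$.

## 5 Discussion and Conclusion

The manipulability that Davari et al. (2022) found for CKA cannot be removed by a better formula or by a combination of formulas. If a model's producer may enlarge it polynomially in the number of probes, its hidden activations can be made uninformative with no change to its function. A guarantee for an activation-based comparison must therefore restrict the networks considered, for example by their training procedure or by their size relative to the number of probes.

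These are worst-case results. The copies are much deeper and wider than the originals, the polynomials have large degree, and exactness requires high-precision arithmetic. We do not suggest that gradient descent produces such networks. It remains open how much can be hidden with a constant-factor increase in size, or in the presence of noise on the activations.

## A Construction Details

Throughout, $D=d+1$, $z=(x,1)\in\mathbb R^D$, and $\|\cdot\|$ is the maximum norm.

### A.1 Arithmetic at a variable amplitude

A *ReLU circuit* is a sequence of neurons, each applying $\sigma$ to an affine function of the input and of earlier neurons. Such affine functions are called *signals*. Minima, maxima and absolute values are available, since $\min(v,v')=v-\sigma(v-v')$.

To turn a ReLU circuit into a network, give each neuron its own layer, and copy forward $\sigma(\pm x_j)$ and all earlier neurons. The overhead is polynomial, and no other hidden activations are created. All weights below are dyadic rationals of polynomial bit length.

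Let $a\ge0$ be a signal. A signal $v$ *carries the bit $\beta$ at amplitude $a$* if $v=\beta a$. Integers are carried through the binary digits of their positive and negative parts. We use five operations, all valid also when $a=0$.

**(G1) Logic.** If $v,v'$ carry bits, then $a-\sigma(v+v'-a)$ carries their NAND. Hence any Boolean circuit, and any polynomial-time algorithm, can be evaluated at amplitude $a$.

**(G2) Lowering.** If $0\le a'\le a$, then $\min(v,a')$ carries the same bit at amplitude $a'$.

**(G3) Products.** If $v=\beta a$ and $G>0$ is a constant, then
$$\sigma(y+Gv)-\sigma(y-Gv)-Gv$$
is $y$ clipped to $[-Gv,Gv]$. It equals $\beta y$ when $|y|\le Ga$. By summing over digits, we can multiply such a $y$ by any carried integer.

**(G4) Digits.** Let $0<\delta\le1$. Suppose that $\xi\in[0,2^\ell)$ has fractional part outside $(1-\delta,1)$. From the signals $\xi a$ and $a$ form
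$$\delta^{-1}\big[\sigma(\xi a-(2^{\ell-1}-\delta)a)-\sigma(\xi a-2^{\ell-1}a)\big].$$
This carries the digit of $\lfloor\xi\rfloor$ of weight $2^{\ell-1}$. Subtracting its contribution and repeating gives all the digits. For an integer $\xi$ we may take $\delta=1$.

**(G5) Cleaning.** For arbitrary signals $v_1,\dots,v_k,a$, put
$$a'=\min_j|2v_j-a|,\qquad v_j'=\min\big(\sigma(2v_j-a),a'\big).$$
Then $v_j'$ always carries the bit $\mathbf 1[2v_j>a]$ at amplitude $a'$. If the $v_j$ already carry bits at amplitude $a$, then $a'=a$ and $v_j'=v_j$.

### A.2 Classical tools

**Simultaneous approximation** (Lenstra et al., 1982, Prop. 1.39). Given $\alpha\in\mathbb Q^D$ and rational $0<\varepsilon<1$, one can find in polynomial time $p\in\mathbb Z^D$ and an integer $1\le q\le2^{D(D+1)/4}\varepsilon^{-D}$ with $\|q\alpha-p\|\le\varepsilon$.

**Integer projections.** Given $p_1,\dots,p_i\in\mathbb Z^D$, one can find in polynomial time an integer matrix $\Pi$ with $\Pi^2=\Pi$ and kernel $\mathrm{span}(p_1,\dots,p_i)$. Indeed, the Hermite normal form algorithm (Kannan and Bachem, 1979) gives a unimodular matrix $U$ that maps this span onto a coordinate subspace. Take $\Pi=U^{-1}\Pi'U$, where $\Pi'$ sets those coordinates to zero.

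**Separating codes** (Kautz and Singleton, 1964). For all $k,\mu$ there is a map $\varphi$ from $\{0,1\}^k$ to binary vectors, computable in time $\mathrm{poly}(k,\mu)$, with the following property. In any set of at most $\mu$ strings, each string $u$ has a *private coordinate* $\tau(u)$, at which $\varphi(u)$ is $1$ and the codes of the other strings are $0$.

To see this, take a prime field with more than $k\mu$ and $O(k\mu)$ elements. Read $u$ as a polynomial of degree less than $k$, and let $\varphi(u)$ be the indicator of its graph. Two distinct graphs share fewer than $k$ points, so each graph has a point that lies on none of the others.

### A.3 Digitizing a real input

**Lemma 7.** *Given $d,b,\kappa$, there are numbers $k=\mathrm{poly}(d,b)$, $G=2^{\mathrm{poly}(d,b)}$ and $L=\mathrm{poly}(d,b,\kappa)$, and ReLU circuits $E_s$ of a common shape. They are indexed by bit strings $s$, called seeds, and are constructible in time $\mathrm{poly}(d,b,\kappa)$. For each $x$, certain seeds are called good, and the following hold.*

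*(a) For every $s$ and $x$, and each $i\le D$, the circuit $E_s$ produces a signal $a_i\ge0$, a string $u_i\in\{0,1\}^k$ carried at amplitude $a_i$, and a vector of signals $y_i\in\mathbb R^D$.*

*(b) For every $x$, a uniform seed is good with probability at least $1-2^{-\kappa}$. The space $\mathbb R^d$ splits into at most $2^L$ classes whose members have the same good seeds.*

*(c) Each $f$ of precision $b$ determines a map $\Delta_f:\{0,1\}^k\to\mathbb Z^D$ with $\|\Delta_f(u)\|\le2\cdot4^b$. The vector $\Delta_f(u)$ is a linear function of the values of $f$ at no more than $2D+2$ rational points. The points and coefficients do not depend on $f$, and are computable from $u$ in time $\mathrm{poly}(d,b)$.*

*(d) If $s$ is good for $x$, then $\|y_i\|\le Ga_i$ for all $i$, and every $f$ of precision $b$ satisfies*
$$f(x)=2^{-b}\sum_{i=1}^D\langle\Delta_f(u_i),y_i\rangle. \tag{1}$$

**Proof.** Set
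$$\mathcal G=\{g\in\mathbb Z^D:\|g\|\le4^b\},\qquad H=2D4^b,\qquad Q=2^{D^2}(4H)^D,\qquad T=2HQ.$$
Call $h\in\mathbb Z^D$ *short* if $\|h\|_1\le H$. Differences of elements of $\mathcal G$ are short.

On the half-space $\zeta_D>0$ define the continuous function
$$F(\zeta)=2^b\zeta_D\,f(\zeta_1/\zeta_D,\dots,\zeta_d/\zeta_D).$$
At each point some $g\in\mathcal G$ is *active*, meaning that $F(\zeta)=\langle g,\zeta\rangle$. We repeatedly use the following observation.

> $(\ast)$ Let $C$ be a convex subset of the half-space. Partition $\mathcal G$ into groups so that linear forms from different groups never agree at a point of $C$. Then all forms that are active somewhere on $C$ belong to one group.

Indeed, the sets on which the different groups are active form a finite, disjoint, relatively closed cover of the connected set $C$.

*Step 1: the map $\Delta_f$.* Let $p_1,\dots,p_i$ be integer vectors of norm at most $Q$, with $1\le i\le D$. Append the standard basis $e_1,\dots,e_D$ to obtain a list $\bar p_1,\dots,\bar p_{i+D}$, and put
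$$\zeta(p_1,\dots,p_i)=\sum_{j=1}^{i+D}T^{\,i+D+1-j}\,\bar p_j.$$
For a short $h\ne0$, the integers $\langle h,\bar p_j\rangle$ are not all zero and have absolute value at most $T-1$. Hence
$$|\langle h,\zeta\rangle|\ge T>H,\quad\text{and }\langle h,\zeta\rangle\text{ has the sign of the first nonzero }\langle h,\bar p_j\rangle. \tag{2}$$

Suppose that $\zeta_D>0$. By (2), no nonzero short form vanishes on the simplex with vertices $\zeta,\zeta+e_1,\dots,\zeta+e_D$. By $(\ast)$ a single element of $\mathcal G$ is active there, namely
$$\Gamma_f(p_1,\dots,p_i)=\big(F(\zeta+e_j)-F(\zeta)\big)_{j\le D}.$$
Put $\Gamma_f=0$ if $\zeta_D<0$ or if the list is empty.

Encode the lists as strings of a fixed length $k$. If $u$ encodes $(p_1,\dots,p_i)$, define
$$\Delta_f(u)=\Gamma_f(p_1,\dots,p_i)-\Gamma_f(p_1,\dots,p_{i-1}).$$
Set $\Delta_f(u)=0$ on all other strings. This proves (c).

*Step 2: the recursion.* Let $K$ be the least integer with $2^K\ge4HQ$. Let $\delta$ be the largest power of two with $D^2\delta\le2^{-\kappa}$. A seed is a tuple $s\in\{0,\dots,\delta^{-1}-1\}^D$.

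Start from $w_1=z$. While $a_i=\|w_i\|$ is positive, set
$$\alpha=w_i/a_i,\qquad \xi_{ij}=2^K(\alpha_j+1)+s_i\delta,\qquad \tilde\alpha_j=2^{-K}\lfloor\xi_{ij}\rfloor-1.$$
Then $0\le\xi_{ij}<2^{K+2}$ and $\|\tilde\alpha-\alpha\|\le2^{-K}$. Simultaneous approximation of $\tilde\alpha$ with $\varepsilon=1/(4H)$ gives $p_i$ and $1\le q_i\le Q$ with $\|q_i\alpha-p_i\|\le1/(2H)$. In particular $\|p_i\|\le Q$. Define
$$w_{i+1}=q_iw_i-a_ip_i,\qquad\text{so that}\qquad\|w_{i+1}\|\le\frac{a_i}{2H}. \tag{3}$$

If $\alpha_j\in\{0,\pm1\}$, then $q_i\alpha_j$ is an integer and must equal $(p_i)_j$. So zero coordinates of $w_i$ stay zero, and a largest coordinate becomes zero. The recursion therefore ends with $w_{r+1}=0$ for some $r\le D$.

For a short $h$, (3) gives
$$q_i\langle h,w_i\rangle=a_i\langle h,p_i\rangle+\langle h,w_{i+1}\rangle,\qquad|\langle h,w_{i+1}\rangle|\le a_i/2.$$
Since $\langle h,p_i\rangle$ is an integer, we conclude that
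$$\langle h,z\rangle\text{ has the sign of the first nonzero }\langle h,p_i\rangle,\text{ and is zero if there is none.} \tag{4}$$

Let $\Pi_i$ be the integer projection with kernel $\mathrm{span}(p_1,\dots,p_i)$, and let $\Pi_0=I$. Put $y_i=\Pi_{i-1}z$. The kernels are nested, so $y_{i+1}=\Pi_iy_i$. By (3), the vector $q_1\cdots q_{i-1}z-w_i$ lies in the kernel of $\Pi_{i-1}$. Therefore
$$y_i=\frac{\Pi_{i-1}w_i}{q_1\cdots q_{i-1}}.$$
The projections are computed in polynomial time, so their entries have polynomial bit length. This gives $\|y_i\|\le Ga_i$ for a fixed $G=2^{\mathrm{poly}(d,b)}$, and also $y_{r+1}=0$. For $i>r$ set $a_i=0$ and $y_i=0$. For $i\le r$ let $u_i$ encode $(p_1,\dots,p_i)$.

*Step 3: the identity (1).* For $1\le i\le r$ write $\zeta^i=\zeta(p_1,\dots,p_i)$ and $g_i=\Gamma_f(p_1,\dots,p_i)$, and let $g_0=0$. Taking $h=e_D$ in (2) and (4), and using $z_D=1$, shows that each $\zeta^i$ lies in the half-space.

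Let $2\le i\le r$. Group the elements of $\mathcal G$ by their inner products with $p_1,\dots,p_{i-1}$. By (2), the difference of two forms from different groups has the same strict sign at $\zeta^{i-1}$ and at $\zeta^i$. Applying $(\ast)$ to the segment between these points shows that $g_i-g_{i-1}$ is orthogonal to $p_1,\dots,p_{i-1}$. Since $z-y_i$ lies in the span of these vectors, and $y_1=z$,
$$\sum_{i=1}^r\langle g_i-g_{i-1},y_i\rangle=\sum_{i=1}^r\langle g_i-g_{i-1},z\rangle=\langle g_r,z\rangle.$$

By (2) and (4), a nonzero short form is nonzero at $\zeta^r$, and at $z$ it is either zero or of the same sign. It therefore does not vanish on the half-open segment $[\zeta^r,z)$. By $(\ast)$, $g_r$ is active on this whole segment. Continuity gives $\langle g_r,z\rangle=F(z)=2^bf(x)$, which is (1).

*Step 4: the circuit.* Stage $i$ receives the signals $w_i,y_i$ and the earlier vectors $p_j$. It proceeds as follows.

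- It computes $a_i=\|w_i\|$, and lowers the earlier $p_j$ to amplitude $a_i$ by (G2).
- It applies (G4) to the signals $X_{ij}=2^K((w_i)_j+a_i)+s_i\delta a_i$, which equal $\xi_{ij}a_i$.
- It computes $p_i,q_i,\Pi_i,u_i$ by (G1).
- It forms $w_{i+1}$ and $y_{i+1}=\Pi_iy_i$ by (G3). The term $a_ip_i$ is a linear combination of digit signals.

After the $D$ stages, we apply (G5) to each $u_i$ and $a_i$ and output the results together with $y_i$. This gives (a) for all $s$ and $x$.

Call $s$ *good* for $x$ if, for the signals computed within the stages, no inequality
$$(\ell-\delta)a_i<X_{ij}<\ell a_i,\qquad \ell\in\{1,\dots,2^{K+2}\}, \tag{5}$$
holds. In that case every use of (G4) is valid, so by induction the circuit follows Step 2. All signals of the stages after $r$ vanish, and cleaning changes no signal. This proves (d).

*Step 5: good seeds.* The signals $w_i,a_i$ depend only on $x$ and $s_1,\dots,s_{i-1}$. Given these, (5) holds for at most one value of $s_i$ for each $j$. So a uniform seed fails to be good with probability at most $D^2\delta\le2^{-\kappa}$.

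For every seed, (5) is decided by the signs of functions of $x$ of a common precision $b'=\mathrm{poly}(d,b,\kappa)$. Partition $\mathbb R^d$ according to the signs of all forms $\langle h,z\rangle$ with $h\in\mathbb Z^D$ and $\|h\|\le2\cdot4^{b'}$. Each class is convex. Any two candidate affine pieces of precision $b'$ agree either everywhere or nowhere on it. By the argument for $(\ast)$, a function of precision $b'$ equals a single such piece on the class, so its sign is constant there.

A family of $A$ affine functions on $\mathbb R^d$ has at most $(2A+1)^d$ sign patterns. Here $A=(4^{b'+1}+1)^D$, so there are at most $2^L$ classes with $L$ polynomial. This proves (b). ∎

### A.4 Features for the pad

**Lemma 8.** *Let $d\le m$, $b_0=2m^2+1$, $B=2\cdot4^{b_0}$ and $\nu\le2^m$. In randomized time $\mathrm{poly}(m,\nu)$ one can construct a ReLU circuit of fixed shape with signals $\Phi=(\Phi_1,\dots,\Phi_J)$ such that the following hold.*

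*(a) Each $\Phi_j$ has precision $\mathrm{poly}(m)$, for a polynomial that does not depend on $\nu$.*

*(b) With probability at least $1-2^{-3m}$, for every set $Z$ of at most $\nu$ points and every function $f$ of precision $b_0$, there is $\eta\in\mathbb Z^J$ with $\|\eta\|\le B$ and $f=2^{-b_0}\langle\eta,\Phi\rangle$ on $Z$.*

**Proof.** Apply Lemma 7 with $b=b_0$ and $\kappa=m+1$, and draw $\nu L+3m$ independent seeds. A seed is good for all members of a given $\nu$-tuple of classes with probability at least $1/2$. There are at most $2^{\nu L}$ such tuples. Hence, with probability at least $1-2^{-3m}$, every set $Z$ has a drawn seed that is good for all of its points.

Let $\varphi$ be a separating code for $\nu D$ strings. For each drawn seed $s$, code coordinate $\tau$ and $j\le D$, use the outputs of $E_s$ to define the feature
$$\Phi_{s,\tau,j}=\sum_{i=1}^D\Big((y_i)_j\text{ clipped to }\big[-Ga_i\varphi_\tau(u_i),\;Ga_i\varphi_\tau(u_i)\big]\Big).$$
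By (G1) and (G3) this is a signal of a ReLU circuit, so it is continuous. At each point, each summand equals $(y_i)_j$, $\pm Ga_i$ or $0$. These functions have precision $\mathrm{poly}(m)$, because the size of $E_s$ does not depend on $\nu$. This proves (a).

Let $s$ be good on $Z$. On $Z$ we then have $\Phi_{s,\tau,j}=\sum_i\varphi_\tau(u_i)(y_i)_j$, and at most $\nu D$ strings occur. For each such string $u$, with private coordinate $\tau(u)$, set $\eta_{s,\tau(u),j}=\Delta_f(u)_j$. Set all other entries of $\eta$ to zero. Now (b) follows from (1). ∎

## B Proofs

We begin with Thm. 5, whose construction is used in the other proofs.

**Proof of Theorem 5.** Apply Lemma 7 with $\kappa=3$. Let $P(d,b)$ bound the bit length of the points in part (c). The given circuit then yields a polynomial-size Boolean circuit for $\Delta_f$.

For a seed $s$, run $E_s$ and evaluate $\Delta_f(u_i)$ at amplitude $a_i$ by (G1). Form the right-hand side of (1) by (G3). The resulting signal equals $f(x)$ whenever $s$ is good for $x$.

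Let $\ell$ be least with $2^\ell\ge L+\lambda$. Draw $t=3^\ell$ independent seeds, a polynomial number. Place their signals at the leaves of a ternary tree, and take the median at each internal node. The median of three numbers is their sum minus their maximum and minimum, so this is a ReLU circuit.

Fix a class from Lemma 7(b). Call a leaf *sound* if its seed is good for the class. Call an internal node sound if at least two of its children are. A sound node equals $f$ on the class.

Let $\varepsilon_j$ be the probability that a node of height $j$ is not sound. Then $\varepsilon_0\le1/8$ and $\varepsilon_{j+1}\le3\varepsilon_j^2$, so
$$3\varepsilon_\ell\le(3/8)^{2^\ell}\le2^{-L-\lambda}.$$
By a union bound over the classes, the root equals $f$ on $\mathbb R^d$ with probability at least $1-2^{-\lambda}$. The event used here depends only on the seeds, so it works for all $f$ of precision $b$ at once. Taking $\lambda=1$ gives the existence statement. ∎

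**Proof of Theorem 1.** By increasing $m$, we may assume that $m\ge n$ and that $m$ exceeds a suitable absolute constant. We first treat $d'=1$.

*Step 1: parameters.* Take $b_0,B$ from Lemma 8 and let $\Lambda=2^{4m+1}B$. For $\theta\in\{0,\dots,\Lambda-1\}^J$ put
$$\rho_\theta=2^{-b_0}\langle\theta,\Phi\rangle.$$
By Lemma 8(a) there is $b_1=\mathrm{poly}(m)$ such that $f_N+\rho_\theta$ has precision $b_1$ whenever $\nu,J\le2^m$.

Let $t$ be the number of seeds used in the proof of Thm. 5 for precision $b_1$ and $\lambda=3m$. Now set
$$\nu=ntD(2D+2).$$
Both $\nu$ and $J$ are polynomial in $m$, hence at most $2^m$. These choices are not circular, since $b_1$ was fixed before $\nu$.

Draw the seeds of Lemma 8 and the $t$ seeds of Thm. 5. We call all of them the *public seeds*. Draw $\theta$ uniformly. From now on, $E_s$ and $\Delta$ refer to precision $b_1$.

By Lemma 7(c), there is a fixed polynomial-size NAND circuit $C$ that outputs the binary encoding of $\Delta_{f_N+\rho_\theta}(u)$. Its inputs are $u$ and a string of constants describing $N$, $\theta$ and the public seeds.

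*Step 2: masked evaluation of $C$.* Let $\psi$ be a separating code for $ntD$ strings. For each wire $\gamma$ of $C$, draw an independent vector $R_\gamma$ of the same length as $\psi(u)$, with independent uniform entries in $\{0,\dots,\Lambda-1\}$. If $c_\gamma(u)$ is the bit on that wire, define its masked value by
$$\hat c_\gamma(u)=c_\gamma(u)+\langle R_\gamma,\psi(u)\rangle.$$
This is a nonnegative integer of polynomial bit length.

Given $u$ at amplitude $a$, first compute $\psi=\psi(u)$ by (G1). We then create, wire by wire, one neuron whose value is $a\hat c_\gamma(u)$.

For an input wire, this value is a linear combination of $a$ and of the signals carrying $u$ and $\psi$. For a gate with input wires $\gamma',\gamma''$,
$$\hat c_\gamma=1-\big(\hat c_{\gamma'}-\langle R_{\gamma'},\psi\rangle\big)\big(\hat c_{\gamma''}-\langle R_{\gamma''},\psi\rangle\big)+\langle R_\gamma,\psi\rangle. \tag{6}$$
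The right-hand side is a linear combination of the monomials of degree at most two in $\hat c_{\gamma'}$, $\hat c_{\gamma''}$ and the entries of $\psi$. We extract the digits of $\hat c_{\gamma'}$ and $\hat c_{\gamma''}$ by (G4), and compute all these monomials by (G1). A single neuron, whose weights depend on the masks, then evaluates $a$ times (6).

Finally, for each output wire, one more neuron computes $a\hat c_\gamma-a\langle R_\gamma,\psi\rangle=ac_\gamma$.

*Step 3: the copy.* Build the ReLU circuit of Thm. 5 for $f_N+\rho_\theta$. Use the masked evaluation, with the same masks, at each of the $tD$ places where $\Delta$ is computed. Add the circuit for $\Phi$. The output is the root of the median tree minus $2^{-b_0}\langle\theta,\Phi\rangle$, and this subtraction takes place in the output layer.

Converting to layers gives $\widetilde N$, which has polynomial size and a fixed architecture. By the proof of Thm. 5, it computes $f_N$ on $\mathbb R^d$ with probability at least $1-2^{-3m}$.

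Given the public seeds, a probe $x$ determines $tD$ strings $u$ and their amplitudes. By Lemma 7(a), the masked evaluations receive exactly carried bits for every real $x$, whether or not the seeds are good. The only hidden neurons whose incoming weights depend on $N$, $\theta$ or the masks are those of Step 2 with values $a\hat c_\gamma(u)$ or, for output wires, $ac_\gamma(u)$. Hence:

> $(\dagger)$ All hidden activations at $x$ are determined by $x$, the public seeds, and the values $\hat c_\gamma(u)$ and $\Delta_{f_N+\rho_\theta}(u)$ for these $tD$ strings.

*Step 4: comparing two networks.* Fix public seeds for which the conclusion of Lemma 8(b) holds, and fix the observer's randomness. The remaining randomness
$$\omega=\big(\theta,(R_\gamma)_\gamma\big)$$
is uniform on a box $\Omega=\{0,\dots,\Lambda-1\}^{J'}$, where $J'=\mathrm{poly}(m)\le2^m$. Let $\Omega^\circ$ be the set of points whose coordinates all lie in $[B,\Lambda-1-B]$. Then
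$$\Pr(\omega\notin\Omega^\circ)\le2BJ'/\Lambda\le2^{-3m}.$$
We construct an injection $\omega\mapsto\omega'$ from $\Omega^\circ$ to $\Omega$ such that $(N_0,\omega)$ and $(N_1,\omega')$ give the same record.

Run the observer on the copy built from $(N_0,\omega)$. Its probes generate a set $\mathcal U$ of at most $ntD$ strings. By Lemma 7(c), the values of $\Delta$ on $\mathcal U$ depend only on function values on a set $Z$ of at most $\nu$ points, and $Z$ is determined by $\mathcal U$.

The function $f_{N_0}-f_{N_1}$ has precision $b_0$. Let $\eta$ be the lexicographically first vector that Lemma 8(b) provides for this function and $Z$. Put $\theta'=\theta+\eta$. Then
$$f_{N_1}+\rho_{\theta'}=f_{N_0}+\rho_\theta\quad\text{on }Z.$$
So $C$ has the same outputs on $\mathcal U$ with the constants $(N_1,\theta')$ as with $(N_0,\theta)$.

Write $c_\gamma(u)$ for the wire values under $(N_0,\theta)$, and $c'_\gamma(u)$ for those under $(N_1,\theta')$. Let $\tau(u)$ be the first private coordinate of $u$ in $\mathcal U$, and put
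$$R'_\gamma=R_\gamma+\sum_{u\in\mathcal U}\big(c_\gamma(u)-c'_\gamma(u)\big)\,e_{\tau(u)}.$$
Then all masked values agree on $\mathcal U$. No coordinate of $\omega$ has moved by more than $B$, so $\omega'=(\theta',(R'_\gamma)_\gamma)$ lies in $\Omega$.

By $(\dagger)$, the two copies have the same hidden activations on each of the $n$ probes. By induction on the probes, the observer submits the same sequence to both copies and obtains the same record.

To check injectivity, start from $\omega'$. Running the observer on $(N_1,\omega')$ recovers the probes, hence $\mathcal U$, $Z$ and $\eta$. These give $\theta$, then both families of wire values, and finally every $R_\gamma$.

The injection shows that any set of records has probability under $N_0$ at most $2^{-3m}$ larger than under $N_1$. Average over the observer's randomness and the public seeds, and include the failure probability in Lemma 8. The total variation distance is at most $2\cdot2^{-3m}$.

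*Step 5: several outputs.* Copy each of the $d'\le m$ output coordinates independently, and place the copies side by side. To compare $N_0$ with $N_1$, replace one coordinate at a time, letting the observer simulate the other copies. The failure probability and the total variation distance are both at most $2m2^{-3m}\le2^{-m}$. ∎

**Proof of Corollary 2.** An observer that knows $N$ can compute the activations of $N$ on its probes. The score is therefore a function of its record of the other network. Apply Thm. 1 to $N$ and $O$, and note that applying a function cannot increase total variation distance. The two error probabilities of a test sum to at least one minus this distance. ∎

**Proof of Proposition 3.** Use the probes $je_1$ for $j=1,\dots,n$. For $i=1,\dots,n$, let $N_i$ compute $\sigma(\langle e_1,x\rangle-i+1)$. These networks have size at most $m$. Their vectors of values $v_1,\dots,v_n\in\mathbb R^n$ form a triangular matrix with unit diagonal, so they are linearly independent.

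Let $W$ be the width of the last hidden layer. Let $V\subseteq\mathbb R^n$ be the span of the constant vector and the $W$ activation vectors of that layer. It is determined by the record.

For the copy of $N_i$, property 1 gives $v_i\in V$ with probability at least $1-2^{-m}$. By property 2, the same event has probability at least $1-2^{1-m}$ for the copy of $N_1$. Since $n2^{1-m}<1$, all $n$ events hold together with positive probability. Hence $W+1\ge n$. ∎

**Proof of Theorem 4.** Apply Lemma 7 with $b=2m^2$. There is a polynomial-size Boolean circuit $C_N$ that maps $u$ to the vectors $\Delta_f(u)$, where $f$ ranges over the output coordinates of $N$. We obtain it by fixing the description of $N$ as constants in a universal circuit, so its size depends only on $d,d',m$. By Lemma 7(c), its output on every string depends only on $f_N$.

Obfuscate $C_N$ with security parameter $m$. Use the result in the construction of Thm. 5 with $\lambda=m$, taking the same seeds for all outputs. The resulting network $\widehat N$ is exact with probability at least $1-2^{-m}$.

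If $f_{N_0}=f_{N_1}$, then $C_{N_0}$ and $C_{N_1}$ are equivalent circuits of equal size, so their obfuscations are indistinguishable. The network $\widehat N$ is computed in polynomial time from the obfuscated circuit, the numbers $d,d',m$ and independent seeds. A test that distinguished $\widehat N_0$ from $\widehat N_1$ would therefore distinguish the obfuscations. ∎

**Proof of Corollary 6.** The function is a maximum of finitely many linear forms with coefficients in $\{0,1\}$, so it has precision $0$. It can be evaluated on rational edge weights in polynomial time (Edmonds, 1965), hence by polynomial-size Boolean circuits. Thm. 5 applies. ∎
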